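# The True Sample Complexity of Multinomial Convex Hull Feasibility Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A representative data set can be mixed from $k$ sources only if the desired proportions of $d$ groups lie in the convex hull of the sources' unknown proportions. Niss, Sun and Tewari bounded the cost of testing this for two groups, leaving open the multinomial case and a true lower bound for feasible instances. We resolve both questions up to logarithmic factors and a polynomial in $d$. For each instance we determine the cost $T$ of the best policy that knows the sources up to relabeling. We then give one policy, knowing nothing about the sources, that matches $T$ on infeasible instances. On feasible instances at constant confidence it uses about $T$ samples for two groups, $T^{3/2}$ for three, and $T^2$ for four or more. We prove that these exponents are optimal, and find the optimal overhead for every number of sources and every confidence level.

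## 1 Introduction

A model trained on data that underrepresents a group often serves that group poorly. Collecting more data helps only if the available sources can supply the missing group. Their composition is usually unknown, so finding this out already costs samples.

Consider a curator who wants a prescribed balance of several language groups and can collect essays from many schools. She must locate a few schools that together can supply the balance, and then confirm that they do. When there are many schools, locating them can be the larger expense.

Niss et al. (2022) formalized this task as convex hull feasibility sampling. Their main theorem bounds the sample complexity of the LUCB Mean policy for $d=2$, and charges every source a factor $\log(k/\delta)$. Their lower bound for feasible instances assumes an oracle that points out the right sources, so it ignores the cost of locating them. For $d\ge3$ they give simulations but no guarantees.

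**Contributions.** We consider any convex target that gives each group a positive share.

* We give a formula for the true sample complexity $T$ of every instance, for all $d$ and all $\delta\le1/10$.
* We give a single policy that attains $T$ on infeasible instances. On feasible instances it uses
$$T\cdot\Big(1+\min\Big\{\frac{k}{\log(1/\delta)},\Big(\frac{T}{\log(1/\delta)}\Big)^{\eta}\Big\}\Big),\qquad \eta=\begin{cases}0&d=2,\\ 1/2&d=3,\\ 1&d\ge4,\end{cases}$$
samples. Both results hold up to logarithmic factors and a polynomial in $d$.
* We prove that no policy has a smaller overhead, up to logarithmic factors. Near instance optimality is therefore possible for two groups and impossible for three or more.

### 1.1 Related Work

#### 1.1.1 Fair Sampling

Nargesian et al. (2021) collect prescribed group counts from several sources, assuming this can be done. Niss et al. (2022) introduced the test of that assumption. Qiao and Tewari (2023) gave a one-dimensional policy that is optimal as $\delta\to0$, and discussed higher dimensions in the same limit. That limit hides the cost of locating sources.

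#### 1.1.2 Bandit Pure Exploration

Asymptotically optimal tests for related questions appear in Kaufmann et al. (2018) and Degenne and Koolen (2019). Gangrade et al. (2024) test feasibility of linear programs, with bounds in terms of a single margin.

Our benchmark averages over relabelings, following Chen and Li (2016) and Simchowitz et al. (2017). In best-arm identification, one algorithm matches this benchmark up to a two-arm term (Aronow et al., 2026; Yao et al., 2026).

The closest work is Li and Cheung (2026). They determine, up to logarithmic factors, the cost of naming a *scalar* arm above a threshold. Their lower bound is an optimization over weights on the good arms, proved by swapping arms, and Theorem 1 has the same structure. Their bound assumes $\delta<\min\{10^{-8},1/(64m^2)\}$ when there are $m$ good arms. Ours covers all $\delta\le1/10$, vector observations, and policies that name no arm.

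Our search routine uses successive elimination (Even-Dar et al., 2002) on random subsets of geometrically increasing size (Katz-Samuels and Jamieson, 2020).

#### 1.1.3 Hyperplane Separability under Uncertainty

Our infeasibility check adapts the witness sets of Bruce et al. (2005). Our feasibility check is a cutting-plane method built on the centerpoint theorem (Rado, 1946), with a coordinate scaling in the manner of Sinkhorn (1964) and Forster (2002).

## 2 General Problem Definition

Let $\mathcal P$ be the probability simplex in $\mathbb R^d$, where $d\ge2$. An instance is $\mu=(\mu_1,\dots,\mu_k)\in\mathcal P^k$. Sampling source $i$ returns an independent group label with law $\mu_i$. Sources may have zero coordinates.

The target is a known nonempty closed convex set $C\subset\mathcal P$ whose points have all coordinates at least $\gamma>0$. The target of Niss et al. is, up to its boundary, $C=\{y\in\mathcal P:\|y-x\|\le\epsilon\}$. It qualifies whenever $\epsilon<\min_g x_g$.

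We use the Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2\le\sqrt2$, and write $h(p,Z)$ for the distance to a set. Throughout,
$$\delta\le1/10,\qquad L=\log(1/\delta),\qquad \kappa=4\log(16/\gamma)+10,\qquad h_{ij}=h(\mu_i,\mu_j).$$

### 2.1 Feasibility and Infeasibility

An instance is *feasible* if $\operatorname{conv}\{\mu_1,\dots,\mu_k\}$ meets $C$, and *infeasible* otherwise.

**Definition 2.1 (Cut).** A cut is a vector $f\in\mathbb R^d$ that has a negative coordinate and satisfies $\min_{y\in C}\langle f,y\rangle\ge0$. It is *tight* if this minimum is zero. Put
$$G_f=\{q\in\mathcal P:\langle f,q\rangle\le0\},\quad G_f^+=\{q\in\mathcal P:\langle f,q\rangle\ge0\},\quad \Delta_j(f)=h(\mu_j,G_f).$$

By separation, $\mu$ is infeasible exactly when some tight cut has $\langle f,\mu_i\rangle<0$ for all $i$.

**Definition 2.2 (Strictly Feasible).** An instance is strictly feasible if its margin $\Delta_*=\inf_f\max_j\Delta_j(f)$ is positive.

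### 2.2 Sampling Policy

A policy samples adaptively, possibly at random, and answers after $\tau$ samples.

**Definition 2.3 (Sound Policy).** A policy is sound if it answers wrongly with probability at most $\delta$ on every instance, and $E\tau<\infty$ on all infeasible and all strictly feasible instances.

The probability of giving an answer within $n$ samples is continuous in the instance. An instance with all sources in one set $G_f$ is a limit of infeasible instances. Hence
$$P_\nu(\text{answer is feasible})\le\delta\qquad\text{for all }\nu\in G_f^k.\tag{2.1}$$
By continuity again, on a feasible instance with $\Delta_*=0$ each answer has probability at most $\delta$. Termination therefore cannot be required there.

**Definition 2.4 (True Sample Complexity).** $T=T(\mu,\delta)$ is the infimum, over sound policies, of $E\tau$ averaged over the $k!$ relabelings of $\mu$.

The policy in this infimum may be designed for the unordered collection $\{\mu_i\}$, but it must be sound on all instances.

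## 3 Multinomial Feasibility Sampling

### 3.1 Sample Complexity Lower Bounds

**Notation:** For strictly feasible $\mu$, define
$$\Phi=\sup_f\ \min_\rho\Bigg[L\sum_j\frac{\rho_j}{\Delta_j(f)^2}+\sum_{i=1}^k\max_j\frac{\rho_j}{(\Delta_j(f)+h_{ij})^2}\Bigg].\tag{3.1}$$
Here $f$ ranges over cuts, $j$ ranges over sources with $\Delta_j(f)>0$, and $\rho$ is a probability vector on those sources. The inner minimum is a linear program. Its first term is the cost of confirming that a source lies outside $G_f$, and its second is the cost of locating that source. Directly from the definition,
$$L/\Delta_*^2\le\Phi\le(L+k)/\Delta_*^2.\tag{3.2}$$

For infeasible $\mu$, define
$$H=\inf_f\sum_{i=1}^k h(\mu_i,G_f^+)^{-2}.$$
Finally, with $\eta=\min\{d-2,2\}/2$, let
$$\Gamma(n)=1+\min\{k/L,\ (n/L)^\eta\}.$$

**Theorem 1 (Feasible case).** There is an absolute constant $c>0$ such that $T\ge c\,\Phi/\kappa$ for every strictly feasible instance.

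**Theorem 2 (Infeasible case).** On every infeasible instance, every sound policy has $E\tau\ge LH/(7d\kappa)$.

With three or more groups, coordinates parallel to a cut can serve as a fingerprint. A policy that knows the fingerprint of a useful source finds it quickly. A policy that does not must examine many candidates. The next theorem measures this difference.

**Theorem 3 (Unknown sources).** Let $k\ge d\ge3$ and $n\ge L$. For every target and every sound policy there is a strictly feasible instance with
$$\Delta_*^2\asymp L/n,\qquad n\lesssim\Phi\lesssim n\log(ek),\qquad E\tau\gtrsim n\,\Gamma(n).$$
The implied constants depend only on $d$ and $\gamma$.

The proofs are in Appendix A.2.

### 3.2 Sampling Policies

Our policy, **Center–Witness**, alternates single samples between two independent procedures and stops when either answers. Witness can only answer *infeasible*, and Center can only answer *feasible*.

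#### 3.2.1 Witness

Each source has a region $R_i$, initially $\mathcal P$. When its sample count reaches $2^t$, for $t=0,1,\dots$, its region becomes the closed Hellinger ball around its empirical distribution with radius $\omega_t$, where
$$\omega_t^2=2^{1-t}\log\big(2^{d+2}d(t+1)^2/\delta\big).$$

> **Algorithm 1: Witness.** While $\operatorname{conv}\bigcup_iR_i$ meets $C$, choose at most $d$ sources whose regions alone have this property, and sample each once. When the loop ends, answer *infeasible*.

Such sources exist by Carathéodory's theorem.

#### 3.2.2 Find

This subroutine looks for a source far from $G_f$. It has a round index $t\ge0$ and parameters
$$B=L4^t,\qquad \lambda=c_0(d+t+\lceil\log k\rceil),$$
where $c_0$ is a large absolute integer.

> **Algorithm 2: Screen$(U,Z,\Delta)$**, for $U\subseteq[k]$ and $Z\subseteq\mathcal P$. For $s=1,\frac12,\dots,\frac\Delta4$, take $\lambda/s^2$ fresh samples from each source still in $U$, and discard the source if its empirical distribution $\hat p$ has $h(\hat p,Z)>s$. Return a survivor, if there is one.

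Let $Z_\Delta=\{q:h(q,G_f)\ge\Delta\}$.

For $d\le3$, the set $G_f\cap G_f^+$ is a point or a segment. Along a segment each $\sqrt{q_g}$ is monotone, so its Hellinger length is at most $3$. For $\Delta\le1$ we can therefore cover this set by at most $4\Delta^{2-d}$ balls of radius $\Delta$. For each of their centers $z$, call $\{q\in Z_\Delta:h(q,z)\le3\Delta\}$ a *cell*.

> **Algorithm 3: Find$(f)$.** For each power of two $\Delta\in[2^{-t},1]$ and each power of two $\pi\in[1/k,1]$:
> 1. Form $U$ by including each source independently with probability $\pi$.
> 2. Run Screen$(U,Z_\Delta,\Delta)$ with a cap of $\lambda B$ samples.
> 3. If $d\le3$, run Screen$(U,Z,\Delta)$ for each cell $Z$, with a cap of $\lambda B\Delta^{d-2}$ samples per cell.
>
> Each run starts from the full set $U$. A run returns nothing if its region is empty or it would exceed its cap. Return any source returned by a run.

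#### 3.2.3 Center

To certify feasibility we must rule out every cut. The next lemma supplies one cut that stands in for many. It takes the place of the direction of greatest uncertainty of Niss et al. Put $\alpha=1/(135d^5)$.

**Lemma 4 (Hellinger center).** Let $A$ be a nonempty finite set of cuts with no zero coordinates. There is a cut $z$, called a *center* of $A$, such that for every $p\in\mathcal P$, at least $\alpha|A|$ cuts $f\in A$ satisfy $h(p,G_f)\ge\alpha\,h(p,G_z)$.

In round $t$, let $r=\alpha2^{-t}/8$ and $\xi=r^2/4$. Take all tight cuts with smallest coordinate $-1$, and round each coordinate up to an odd multiple of $\xi/2$. Call the resulting set of cuts $A_t$. The unrounded cuts lie in $[-1,1/\gamma]^d$, so $|A_t|\le(3/(\gamma\xi))^d$. Set
$$I_t=\lceil3\alpha^{-1}\log(16|A_t|)\rceil,\qquad n_t=\big\lceil2r^{-2}\log\big(2^{d+1}(t+1)^2I_t/\delta\big)\big\rceil.$$

> **Algorithm 4: Center.** For $t=0,1,\dots$, set $A=A_t$ and repeat the following $I_t$ times.
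> 1. Run Find on a center of $A$.
> 2. If it returns a source, compute $\hat p$ from $n_t$ fresh samples of that source, and delete from $A$ every $f$ with $h(\hat p,G_f)>2r$.
> 3. If $A$ is empty, answer *feasible*.

### 3.3 Sample Complexity Upper Bounds

**Notation:** Let $\Lambda=\log(2k/(\gamma\Delta_*))$. The symbols $\tilde O$ and $\tilde\Theta$ hide a factor $(d\Lambda)^{O(1)}$, which does not depend on $\delta$. Let $m_f(\Delta)=|\{j:\Delta_j(f)\ge\Delta\}|$ and
$$\Psi=\sup_f\ \inf_{\Delta>0:\,m_f(\Delta)\ge1}\Bigg[\frac L{\Delta^2}+\frac1{m_f(\Delta)}\sum_{i=1}^k\frac1{(\Delta+h(\mu_i,G_f^+))^2}\Bigg]\le\frac{L+k}{\Delta_*^2}.$$

**Theorem 5 (Center–Witness Complexity).** Center–Witness is sound. On every strictly feasible instance,
$$E\tau=\tilde O\big(\min\{\Psi,\ \Phi\,\Gamma(\Phi)\}\big).$$
On every infeasible instance,
$$E\tau=O\big(dH\,(d+L+\log\log(8H))\big).$$

**Theorem 6 (Informed Complexity).** For every strictly feasible instance, $T=\tilde O(\Phi)$.

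The proofs are in Appendix A.3. Combining them with the lower bounds gives the main result.

**Corollary 7.**

1. On strictly feasible instances, $T=\tilde\Theta(\Phi)$, and Center–Witness uses $\tilde O(T\,\Gamma(T))$ samples in expectation.
2. Fix $d\ge3$ and a target. For all $k\ge d$ and $n\ge L$, every sound policy needs $\Omega(n\Gamma(n))$ samples on some instance with $T=\tilde\Theta(n)$.
3. On infeasible instances, Center–Witness is within a factor $O(d^2\kappa(d+\log\log(8H)))$ of $T$.

Taking $\delta=1/10$ and $k=\lceil n\rceil$ shows that the exponents $3/2$ and $2$ cannot be lowered.

## 4 Bernoulli Feasibility Sampling

Let $d=2$ and $C=[x-\epsilon,x+\epsilon]$, with means $p_1\ge\dots\ge p_k$. Put $a_1=p_1-x+\epsilon$ and $a_k=x+\epsilon-p_k$. Only tight cuts matter in (3.1), and there are two up to scaling. Take $\rho$ to be a point mass and use $h(p,q)\ge\|p-q\|_2/2$. Since $\Gamma\le2$, Theorem 5 gives, on strictly feasible instances,
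$$E\tau=\tilde O\Bigg(\max_{j\in\{1,k\}}\Big[\frac L{a_j^2}+\sum_i\frac1{(a_j+|p_i-p_j|)^2}\Big]\Bigg).$$
Here $\log(1/\delta)$ multiplies one term, rather than all $k$ as in the LUCB Mean bound.

Two examples show the size of the improvement. Take $x=1/2$, $\epsilon=0$, and means $1/2\pm\Delta$ with $\Delta\le1/4$.

* If half the sources lie on each side, then $\Phi\asymp L/\Delta^2$. The LUCB Mean bound is at least of order $kL/\Delta^2$.
* If only one source lies above $1/2$, then $\Phi\asymp(L+k)/\Delta^2$. The oracle lower bound is of order $L/\Delta^2$.

These two-group conclusions parallel those of Li and Cheung (2026). The larger exponents arise only for $d\ge3$.

## 5 Summary and Discussion

We determined the true sample complexity of multinomial convex hull feasibility, and the overhead that a single policy must pay over it. For a fixed target, the overhead is polylogarithmic for two groups, for infeasible instances, and whenever $\log(1/\delta)\ge k$. In the remaining cases it can be polynomial.

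The logarithmic factors and powers of $d$ are not optimized, and we do not obtain the exact constant as $\delta\to0$. The set $A_t$ is exponentially large in $d$, so the guarantees concern samples and not running time. Targets that touch the boundary of the simplex are not covered.

## References

* Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*.
* Aronow, P. M., Kallus, N., Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
* Bruce, R., Hoffmann, M., Krizanc, D., Raman, R. (2005). Efficient update strategies for geometric computing with uncertainty. *Theory Comput. Syst.*
* Chen, L., Li, J. (2016). Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*.
* Degenne, R., Koolen, W. (2019). Pure exploration with multiple correct answers. *NeurIPS*.
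* Even-Dar, E., Mannor, S., Mansour, Y. (2002). PAC bounds for multi-armed bandit and Markov decision processes. *COLT*.
* Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*
* Gangrade, A., Gopalan, A., Saligrama, V., Scott, C. (2024). Testing the feasibility of linear programs with bandit feedback. arXiv:2406.15648.
* Katz-Samuels, J., Jamieson, K. (2020). The true sample complexity of identifying good arms. *AISTATS*.
* Kaufmann, E., Koolen, W., Garivier, A. (2018). Sequential test for the lowest mean: From Thompson to Murphy sampling. *NeurIPS*.
* Lattimore, T., Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
* Li, Z., Cheung, W. C. (2026). Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
* Nargesian, F., Asudeh, A., Jagadish, H. V. (2021). Tailoring data source distributions for fairness-aware data integration. *PVLDB*.
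* Niss, L., Sun, Y., Tewari, A. (2022). Achieving representative data via convex hull feasibility sampling algorithms. arXiv:2204.06664.
* Qiao, G., Tewari, A. (2023). An asymptotically optimal algorithm for the convex hull membership problem. arXiv:2302.02033.
* Rado, R. (1946). A theorem on general measure. *J. London Math. Soc.*
* Simchowitz, M., Jamieson, K., Recht, B. (2017). The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*.
* Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*
* Yao, J., Zhao, J., Zhou, X. (2026). Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

## Appendix A Proofs

### A.1 Standard Tools

We use that $h^2\le\mathrm{KL}$ and that $h^2(p,\cdot)$ is convex.

Let $\hat p$ be the empirical distribution of $n$ samples from $p$. Agrawal (2020, Theorem I.3) proves $E e^{s\,\mathrm{KL}(\hat p\|p)}\le(1-s/n)^{-(d-1)}$ for $0\le s<n$. Taking $s=n/2$ gives
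$$P(h(\hat p,p)\ge r)\le2^de^{-nr^2/2}.\tag{A.1}$$

Consider a run of bounded length that takes $N_i$ samples from source $i$. The divergence between its laws under $\mu$ and $\nu$ is $\sum_iE_\mu N_i\,\mathrm{KL}(\mu_i\|\nu_i)$ (Lattimore and Szepesvári, 2020, Lemma 15.1). If an event has probability at least $1/2$ under $\mu$ and at most $\delta$ under $\nu$, data processing gives
$$\sum_iE_\mu N_i\,\mathrm{KL}(\mu_i\|\nu_i)\ge\tfrac12(L-\log4)\ge L/6.\tag{A.2}$$

Any statistic $X\in[0,1]$ of such a run satisfies
$$\big(\sqrt{E_\mu X}-\sqrt{E_\nu X}\big)^2\le2\sum_i(E_\mu N_i+E_\nu N_i)\,h^2(\mu_i,\nu_i).\tag{A.3}$$
Indeed, the left side is at most the squared Hellinger distance between the two laws. Apply the triangle inequality through the instance $(\mu+\nu)/2$, bound each squared distance by a divergence, and use
$$\mathrm{KL}\Big(p\,\Big\|\,\frac{p+q}2\Big)\le\sum_g\frac{(p_g-q_g)^2}{2(p_g+q_g)}\le h^2(p,q).$$

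**Lemma A1.** If a closed convex set $Z\subseteq\mathcal P$ meets $C$, then for each $p\in\mathcal P$ there is $q'\in Z$ with $\mathrm{KL}(p\|q')\le\kappa\,h^2(p,Z)$.

*Proof.* Let $q\in Z$ be nearest to $p$, and let $y\in Z\cap C$. Put $\theta=h^2(p,q)/4\le1/2$, which we may assume is positive. Take $q'=(1-\theta)q+\theta y$, and let $J=\{g:p_g>4q_g\}$.

For $g\in J$ we have $p_g\le4(\sqrt{p_g}-\sqrt{q_g})^2$. Thus $p(J)\le16\theta$ and $p_g/q_g'\le16/\gamma$. These coordinates contribute at most $4h^2(p,q)\log(16/\gamma)$.

For $g\notin J$, using $\log u\le u-1$ and $-\log(1-\theta)\le2\theta$,
$$p_g\log(p_g/q_g')\le2\theta p_g+(p_g-q_g)+9(\sqrt{p_g}-\sqrt{q_g})^2.$$
Since $\sum_{g\notin J}(p_g-q_g)\le0$, these coordinates contribute at most $10h^2(p,q)$. ∎

### A.2 Lower Bounds

**Proof of Theorem 1.** Precede any sound policy by a uniformly random relabeling. The resulting policy is sound and symmetric in the labels. Its cost $\bar\tau=E_\mu\tau>0$ is the original policy's average cost over relabelings.

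Subtracting $\min_C\langle f,\cdot\rangle$ from every coordinate makes a cut tight and cannot increase any $\Delta_j(f)$. It therefore suffices to show, for each tight $f$, that the inner minimum in (3.1) is $O(\kappa\bar\tau)$. Write $\Delta_j=\Delta_j(f)$.

Truncate the run after $\lfloor10\bar\tau\rfloor$ samples, and let $N_i$ count samples in the truncated run. Let $F$ be the event that this run answers *feasible*. Markov's inequality and soundness give $P_\mu(F)\ge0.8$.

*Step 1: sources near $G_f$ do not suffice.* Let
$$W=\{j:\Delta_j^2\ge L/(100\kappa\bar\tau)\}.$$
Obtain $\nu$ from $\mu$ by moving each source in $W$ to a nearest point of $G_f$. Obtain $\nu'\in G_f^k$ from $\nu$ by moving the other sources as in Lemma A1, which applies because $f$ is tight.

The divergence from the run under $\nu$ to the run under $\nu'$ is at most $10\bar\tau\cdot L/(100\bar\tau)<L/6$. By (2.1) and (A.2), $P_\nu(F)<1/2$.

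*Step 2: sources in $W$ must be sampled.* Let $Y=\sum_{j\in W}N_j\Delta_j^2$. Stop the run just before any sample that would take this sum above $1/400$. The event $F'=F\cap\{Y\le1/400\}$ is determined by the stopped run. By (A.3),
$$P_\mu(F')\le\big(\sqrt{1/2}+1/10\big)^2<0.66.$$
Hence $P_\mu(Y>1/400)>1/8$. Define $\rho_j'=E_\mu\min\{1,N_j\Delta_j^2\}$. Then
$$\sum_{j\in W}\rho_j'\ge E_\mu\min\{1,Y\}\ge1/3200.$$

*Step 3: similar sources must be sampled too.* We claim that for all $i$ and all $j\in W$,
$$E_\mu N_i\ge\frac{\rho_j'}{448(\Delta_j+h_{ij})^2}.\tag{A.4}$$
This is immediate for $i=j$. For $i\ne j$, put $w=1/(64(\Delta_j+h_{ij})^2)$ and $s=\lceil w\rceil$.

Stop the truncated run as soon as one of the two sources is requested for the $s$-th time, before that sample is observed. Let $M_i,M_j$ count requests in the stopped run, and put $a=E_\mu M_j$ and $b=E_\mu M_i$. By symmetry, exchanging $\mu_i$ and $\mu_j$ exchanges $a$ and $b$.

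If $s=1$, neither source is observed, so $a=b$. If $s\ge2$, then $s\le2w$, and (A.3) with $X=M_j/s$ gives
$$(\sqrt a-\sqrt b)^2\le4sh_{ij}^2(a+b)\le(a+b)/8.$$
Then $2\sqrt{ab}\ge7a/8$. In both cases $a\le6b$.

On every run, $\min\{N_j,s\}\le M_i+M_j$. Since $w\le s$ and $w\Delta_j^2\le1$,
$$w\rho_j'\le E_\mu\min\{N_j,s\}\le7b\le7E_\mu N_i.$$
This proves (A.4).

Normalize $\rho'$ to a probability vector on $W$. The first term of (3.1) is at most $100\kappa\bar\tau$ by the definition of $W$. The second is at most $3200\cdot448\,\bar\tau$ by (A.4). ∎

**Proof of Theorem 2.** Let $t_i$ be the expected number of samples from source $i$. Define
$$Q_i=\{q\in\mathcal P:t_i\,\mathrm{KL}(\mu_i\|q)\le L/(7d)\},$$
with $Q_i=\mathcal P$ if $t_i=0$. Each $Q_i$ is compact and convex, and contains $\mu_i$.

Suppose $\operatorname{conv}\bigcup_iQ_i$ meets $C$. By convexity and Carathéodory's theorem, we can make the instance feasible by moving at most $d$ sources, each within its own $Q_i$. The total divergence is at most $L/7$. This contradicts (A.2), applied to the answer *infeasible* within a sufficiently long horizon.

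Some cut $f$ is therefore negative on every $Q_i$. Lemma A1, applied to $G_f^+\supseteq C$, gives $t_i\kappa\,h^2(\mu_i,G_f^+)\ge L/(7d)$. Solve for $t_i$ and sum over $i$. ∎

**Proof of Theorem 3.** Put $\Delta=\sqrt{L/n}\le1$, $D=2\eta\in\{1,2\}$, and
$$M=\min\{k-d+1,\lfloor n\Delta^{2-D}\rfloor\}\ge1.$$

*Construction.* Fix a unit vector $u\perp\mathbf 1$, and let $y_0$ minimize $\langle u,\cdot\rangle$ on $C$. Let $V=\{\mathbf 1,u\}^\perp$, which has dimension $d-2$. For $w\in V$ with $\|w\|\le1$, and $|s|\le1$, define
$$q(w,s)=y_0+\tfrac\gamma4(w+su).$$
These distributions have all coordinates at least $\gamma/2$. Among them, $h$ and $\sqrt{\mathrm{KL}}$ are comparable to Euclidean distance.

Choose two kinds of locations in $V$.

* The $d-1$ *anchors* are the vertices of a regular simplex inscribed in the unit sphere. Their hull contains the ball of radius $1/d$.
* The $M$ *decoys* lie in a $D$-dimensional subspace, have norm at most $1/(2d)$, and have pairwise distances $\gtrsim M^{-1/D}$.

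Assign the $k$ sources to these locations as evenly as possible. Every location is used, and multiplicities differ by a factor of at most two.

In the instance $\nu$, a source at $w$ has law $q(w,-\Delta)$, so $\nu$ is infeasible. Obtain $\mu^j$ by changing the sources at decoy $w_j$ to $q(w_j,\Delta)$.

*Complexity of $\mu^j$.* The hull of the anchors and the raised decoy contains $q(w,s)$ whenever $|s|\le\Delta/4$ and $\|w\|\le1/(16d)$. To see this, give the decoy weight $\theta=(s+\Delta)/(2\Delta)\in[3/8,5/8]$, and note that $\|w-\theta w_j\|/(1-\theta)\le1/d$.

This hull thus contains a ball of radius $\gtrsim\Delta$ around $y_0$ in the affine hull of $\mathcal P$. Every cut has $\langle f,y_0\rangle\ge0$, so one of these $d$ points is at Euclidean distance $\gtrsim\Delta$ from $G_f$. The same holds for $h\ge\|\cdot\|_2/2$. Together with the cut $u-\langle u,y_0\rangle\mathbf 1$, this shows $\Delta_*\asymp\Delta$. By (3.2), $\Phi\gtrsim n$.

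Given $f$, let $\rho$ be uniform on the sources at that point, and let $w_a$ be their location. The first term of (3.1) is $\lesssim n$. The second is $\lesssim\sum_b(\Delta+\|w_a-w_b\|)^{-2}$, summed over locations. Up to constants, this sum is at most
$$\begin{cases}\Delta^{-2}+M&\text{for an anchor},\\ \Delta^{-2}+M/\Delta&\text{for a decoy, when }D=1,\\ \Delta^{-2}+M\log(eM)&\text{for a decoy, when }D=2.\end{cases}$$
The last two bounds hold because the $l$-th nearest other decoy is at distance $\gtrsim(l/M)^{1/D}$. By the choice of $M$, we get $\Phi\lesssim n\log(ek)$.

*Cost of the policy.* Let $\bar\tau=\max_jE_{\mu^j}\tau$, and truncate after $\lfloor10\bar\tau\rfloor$ samples. The answer *feasible* has probability at least $0.8$ under each $\mu^j$, and at most $\delta\le0.1$ under $\nu$.

The divergence from the run under $\nu$ to the run under $\mu^j$ is therefore at least a positive constant. So under $\nu$, the sources at each decoy receive $\gtrsim\Delta^{-2}$ samples in total, in expectation. Summing over decoys,
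$$\bar\tau\gtrsim M/\Delta^2\gtrsim n\min\{k/L,(n/L)^\eta\}.$$
Finally, (A.2) applied to $\mu^1$ and $\nu$ gives $\bar\tau\gtrsim L/\Delta^2=n$. ∎

### A.3 Upper Bounds

We use the centerpoint theorem in the following form. Every finite multiset in $\mathbb R^d$ has a point in its convex hull such that each closed halfspace containing that point contains at least a $1/(d+1)$ fraction of the multiset. Absolute values, square roots and products of vectors are taken coordinatewise.

**Proof of Lemma 4.**

*Step 1: scaling.* After renaming coordinates, a subset $A'$ of at least $|A|/d$ cuts satisfies $f_1=\min_gf_g<0$. Consider
$$\frac1{|A'|}\sum_{f\in A'}\log\sum_g|f_g|e^{t_g}\qquad\text{on }\Big\{t:\sum_gt_g=0\Big\}.$$
This function is coercive, since no $f_g$ is zero. Put $s_g=e^{t_g}$ at a minimizer. Multiply each $f\in A'$ by a positive number so that $\sum_gs_g|f_g|=1$, keeping multiplicities. This does not change $G_f$.

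The first-order condition says that $s_g|f_g|\in[0,1]$ has average $1/d$ over $A'$. Hence, for each $g$, at least $|A'|/(4d)$ cuts have $s_g|f_g|\ge1/(2d)$ and a common sign of $f_g$. Let $z^g$ be a centerpoint of these cuts. Then $s_g|z^g_g|\ge1/(2d)$.

*Step 2: the center.* Let $z=\sum_g\theta_gz^g$, with the $\theta_g$ independent and uniform on $(0,1)$. Conditioning on all weights but $\theta_g$ gives
$$P\big(s_g|z_g|<1/(5d^2)\big)\le4/(5d).$$
Fix weights for which none of these $d$ events occurs. Then $|z|\ge|f|/(5d^2)$ for every $f\in A'$. Also $z$ is a cut, because it is a positive combination of cuts and $z_1<0$.

Suppose $v\in\mathbb R^d$ and $w\ge0$ satisfy $\langle v,z\rangle>\langle w,|z|\rangle$. Then some $g$ has $\langle v,z^g\rangle>\langle w,|z|\rangle/d$. Put $K=5d^3$. By the centerpoint property, at least $|A|/(4d^2(d+1))\ge\alpha|A|$ cuts $f\in A'$ satisfy
$$\langle v,f\rangle\ge\langle v,z^g\rangle>\langle w,|f|\rangle/K.\tag{A.5}$$

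*Step 3: passing to Hellinger distance.* Let $D=h(p,G_z)$, and assume $D>0$. Define
$$b=D/3,\qquad a=b/\sqrt{4dK},\qquad v_g=p_g\mathbf 1\{\sqrt{p_g}\ge a\},\qquad w=a\sqrt v+b^2e_1.$$
The vector $x=v-a\operatorname{sign}(z)\sqrt v+b^2e_1$ is nonnegative. Before $b^2e_1$ is added, the square root of each coordinate is within $a$ of $\sqrt{p_g}$. Thus
$$\|\sqrt x-\sqrt p\|_2\le a\sqrt d+b<D/2<1.$$
Normalizing $x$ to a probability vector at most doubles this distance, so the normalized vector is outside $G_z$. Hence
$$0<\langle z,x\rangle=\langle v,z\rangle-\langle w,|z|\rangle,$$
and Step 2 applies.

Take $f$ satisfying (A.5), and $q\in\mathcal P$ with $h(p,q)\le a/(2K)$. If $v_g>0$, expanding $\sqrt{q_g}$ around $\sqrt{v_g}$ and using $f_g\ge-|f_1|$ gives
$$f_gq_g\ge f_gv_g-(a/K)|f_g|\sqrt{v_g}-4a^2|f_1|.$$
If $v_g=0$, then $q_g\le4a^2$, and the same inequality holds. Summing over $g$, with $4da^2=b^2/K$,
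$$\langle f,q\rangle\ge\langle v,f\rangle-\langle w,|f|\rangle/K>0.$$
Therefore $h(p,G_f)\ge a/(2K)=D/(60\sqrt5\,d^5)\ge\alpha D$. ∎

**Plans.** A *plan* for a cut $f$ is a power of two $\Delta\le1$ together with a nonempty set $S\subseteq\{j:\Delta_j(f)\ge\Delta\}$. It is *narrow* if $\Delta_j(f)<2\Delta$ for all $j\in S$. Write $\mu_S=\{\mu_j:j\in S\}$ and
$$\sigma=\frac1{|S|}\sum_i(\Delta+h(\mu_i,\mu_S))^{-2},\qquad\sigma^+=\frac1{|S|}\sum_i(\Delta+h(\mu_i,G_f^+))^{-2}.$$

**Lemma A2.** For strictly feasible $\mu$, every cut has a narrow plan with $L/\Delta^2\le8\Phi$ and $\sigma=O(\Lambda^2\Phi)$.

*Proof.* Take an optimal $\rho$ in (3.1). Sources with $L/\Delta_j(f)^2\le2\Phi$ carry mass at least $1/2$. They fall into at most $J=1+\log_4(8\Phi/L)$ dyadic classes $\Delta\le\Delta_j(f)<2\Delta$, each with $L/\Delta^2\le8\Phi$. By (3.2), $J=O(\Lambda)$.

Some class has mass at least $1/(2J)$. Since $\sum_{m\le k}1/m\le\log(ek)$, there is an $m$ such that its $m$-th largest weight is at least $1/(2Jm\log(ek))$. Let $S$ consist of its $m$ heaviest sources. The second term of (3.1) is then at least $\sigma/(8J\log(ek))$, and it is at most $\Phi$. ∎

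For Theorem 6 we use an *informed* version of Find. For each cut it stores $\Delta$ and the set of distributions $\mu_S$ from Lemma A2. At that value of $\Delta$, it also runs Screen$(U,\mu_S,\Delta)$ with a cap of $\lambda B$ samples. The stored information contains no labels.

**Lemma A3.** Let $(\Delta,S)$ be a plan for $f$ with $B\ge L/\Delta^2$. Suppose that one of the following holds:

* (a) $B\ge10^5\sigma^+$;
* (b) $d\le3$, the plan is narrow, and $B\ge10^5\sigma\Delta^{2-d}$;
* (c) Find is informed of this plan, and $B\ge10^5\sigma$.

Then, with probability at least $3/8$, Find$(f)$ returns a source $i$ with $\Delta_i(f)\ge2^{-t-1}$.

*Proof.* Find computes $(k2^{t+1})^{O(1)}$ empirical distributions. By (A.1) and the choice of $\lambda$, with probability at least $7/8$ each is within its stage's value $s$ of the truth. On this event, a run of Screen$(U,Z,\Delta')$ has three properties.

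* A source with $\mu_i\in Z$ is never discarded.
* A returned source is within $\Delta'/2$ of $Z$. All regions used satisfy $Z\subseteq Z_{\Delta'}$, so this source has $\Delta_i(f)\ge\Delta'/2\ge2^{-t-1}$.
* A source sampled at stage $s$ has $h(\mu_i,Z)\le4s$, and also $\Delta'\le4s$. It therefore receives at most $86\lambda(\Delta'+h(\mu_i,Z))^{-2}$ samples in total.

It remains to find a run that has a survivor and stays within its cap.

We have $\Delta\ge2^{-t}$, so Find tries this $\Delta$ with some $\pi\in[1/|S|,2/|S|)$. The corresponding $U$ misses $S$ with probability at most $1/e$. By Markov's inequality, except with probability $1/8$,
$$\sum_{i\in U}(\Delta+h(\mu_i,G_f^+))^{-2}\le16\sigma^+\quad\text{in case (a)},$$
$$\sum_{i\in U}(\Delta+h(\mu_i,\mu_S))^{-2}\le16\sigma\quad\text{in cases (b) and (c)}.$$
All three good events hold with probability at least $1-1/8-1/e-1/8>3/8$. Fix $j\in U\cap S$.

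In case (a), use the run with $Z=Z_\Delta\subseteq G_f^+$. In case (c), use $Z=\mu_S$. Both contain $\mu_j$ and stay within their caps.

In case (b), the segment from $\mu_j$ to a nearest point of $G_f$ meets $G_f\cap G_f^+$. By convexity of $h^2$, it does so within $2\Delta$ of $\mu_j$. Thus $\mu_j$ lies in a cell $Z$. This cell has diameter at most $6\Delta$, so
$$\Delta+h(\mu_i,\mu_S)\le7(\Delta+h(\mu_i,Z)).$$
Its run takes at most $86\cdot49\cdot16\,\lambda\sigma\le\lambda B\Delta^{d-2}$ samples. ∎

**Lemma A4.** With either version of Find, Center answers *feasible* on an infeasible instance with probability at most $\delta$. If every cut has a plan satisfying Lemma A3 in round $t_0$, then Center's expected number of samples is at most
$$L4^{t_0}\big(d\,(t_0+\log(2k/\gamma))\big)^{O(1)}.$$

*Proof.* By (A.1), an estimate from $n_t$ samples has error above $r$ with probability at most $\delta/(2(t+1)^2I_t)\le1/20$. Summed over all rounds and iterations, these probabilities total less than $\delta$.

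Suppose the instance is infeasible. All sources lie in $G_f$ for some tight cut with smallest coordinate $f_g=-1$. Let $f'\in A_t$ be its rounding. For $q\in G_f$, the point $q'=(q+2\xi e_g)/(1+2\xi)$ lies in $G_{f'}$, because
$$\langle f',q+2\xi e_g\rangle\le\xi+2\xi(\xi-1)\le0.$$
Also $h^2(q,q')\le\|q-q'\|_1\le4\xi=r^2$. So every source is within $r$ of $G_{f'}$, and an accurate estimate never deletes $f'$. This proves the first claim.

The hypotheses of Lemma A3 persist as $t$ grows. Consider an iteration in a round $t\ge t_0$, with center $z$. With conditional probability at least $\frac38\cdot\frac{19}{20}>\frac13$, it returns and accurately estimates a source with $\Delta_i(z)\ge2^{-t-1}$. By Lemma 4, at least $\alpha|A|$ cuts have $\Delta_i(f)\ge4r$, and all of them are deleted.

The expected size of $A$ at the end of the round is therefore at most $|A_t|(1-\alpha/3)^{I_t}\le1/16$. Each round $t\ge t_0$ thus fails to answer with conditional probability at most $1/16$.

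Round $t$ takes at most
$$I_t\big(6\lambda B(t+1)(1+\log_2k)+n_t\big)\le L4^t\big(d\,(t+\log(2k/\gamma))\big)^{O(1)}$$
samples. Sum over rounds, with weight $16^{-(t-t_0)}$ for $t\ge t_0$. ∎

**Proof of Theorem 5.** Alternating the procedures at most doubles the cost of either, up to one sample.

*Error probability.* On infeasible instances only Center can err, and Lemma A4 applies. On a feasible instance, fix at most $d$ sources whose hull meets $C$. Witness can answer only if one of them falls outside its region. By (A.1), this has probability at most $d\sum_t\delta/(4d(t+1)^2)<\delta$.

*Strictly feasible instances.* We bound, uniformly over cuts, a budget $B$ at which Lemma A3 applies. In each case the first round reaching that budget has $t_0=O(\Lambda)$, so Lemma A4 gives expected cost $\tilde O(B)$.

Choose a nearly optimal $\Delta$ in the definition of $\Psi$, round it down to a power of two, and let $S=\{j:\Delta_j(f)\ge\Delta\}$. Case (a) then holds with $B=O(\Psi)$.

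Next take the plan of Lemma A2. Since $(\Delta+h)^2<6$, we have $k/|S|\le6\sigma$. Hence
$$\sigma^+\le\frac k{|S|\Delta^2}\le\frac{8\Phi}L\min\{k,6\sigma\}.$$
So case (a) holds with $B=O(\Phi+k\Phi/L)$, and also with $B=O(\Phi+\Lambda^2\Phi^2/L)$. For $d\le3$, case (b) holds with $B=O(\Phi+\Lambda^2\Phi(\Phi/L)^{(d-2)/2})$. The least of these budgets is $O(\Lambda^2\Phi\,\Gamma(\Phi))$.

*Infeasible instances.* Choose a cut such that $b_i=h(\mu_i,G_f^+)$ satisfies $\sum_ib_i^{-2}\le2H$. Fix in advance an infinite sequence of samples for each source. Let $K_i$ be the least count from which all of source $i$'s regions miss $G_f^+$.

Since $C\subseteq G_f^+$, each step of Witness samples some source whose region meets $G_f^+$. That source's count is below $K_i$. So Witness takes at most $d\sum_iK_i$ samples.

The radii $\omega_t$ decrease. Let $t_i$ be the first $t$ with $\omega_t\le b_i/2$. Then
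$$2^{t_i}=O\big(b_i^{-2}(d+L+\log\log(4/b_i))\big),\qquad 2^{t_i}b_i^2/8\ge(d+2)\log2.$$
For $t\ge t_i$, the region at count $2^t$ meets $G_f^+$ only if the estimation error is at least $b_i/2$. By (A.1), this has probability at most $4^{-2^{t-t_i}}$. Therefore
$$EK_i\le2^{t_i}+\sum_{t\ge t_i}2^{t+1}4^{-2^{t-t_i}}=O(2^{t_i}).$$
Summing over $i$ and using $b_i^{-2}\le2H$ gives the stated bound. Both cost bounds are finite, so the policy is sound. ∎

**Proof of Theorem 6.** Run Center–Witness with the informed Find built from $\mu$. Its extra regions lie in $Z_\Delta$ whatever the true instance is. The proof of Theorem 5 therefore applies unchanged, and the policy is sound.

On every relabeling of $\mu$, Lemma A2 shows that case (c) of Lemma A3 holds for all cuts with $B=O(\Lambda^2\Phi)$. Lemma A4 then gives $E\tau=\tilde O(\Phi)$ on each relabeling. ∎
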